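# OddsKV: Eviction Odds Determine the Price of Efficient KV-Cache Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Key-value (KV) cache eviction looks for a few tokens that reproduce the attention output of a long context. Finding the best such set is NP-hard. The known reductions, however, do not apply to methods that reweight, merge, quantize or synthesize tokens. We determine how much memory an efficient method of any kind needs in order to match optimal eviction.

Suppose some $m$ tokens have output error at most $\eta$ on a window of queries, and the evicted attention mass is at most $\Omega$ times the retained mass. We give a deterministic polynomial-time algorithm, OddsKV, that keeps at most $(2+3\Omega/\varepsilon)m$ tokens, each with a logit bias, and has error at most $\eta+\varepsilon$ on every query in the window. It needs no cone condition and no bound on the logits.

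Our main theorem shows that this overhead has the optimal exponent among **all** compression schemes. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\delta>0$ and all large $\Omega/\varepsilon$, no polynomial-time scheme attains this error, even on average, within the memory of $(\Omega/\varepsilon)^{1-\delta}m$ tokens. If $\Omega$ is unrestricted, no constant overhead lets an efficient scheme guarantee nontrivial accuracy, even when an eviction with error $1/n$ exists. The proof builds a secret-sharing scheme whose reconstruction procedure is a single softmax.

## 1 Introduction

A transformer stores one key and one value per token and head, so its memory grows with the context. Eviction methods reduce this cost by deleting tokens [2, 3]. Other methods quantize the cache [6], train a shorter one [7], or fit new biases and values to selected keys [8]. All of them rely on the cache having a small accurate summary, and on that summary being easy to find.

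Output-aware eviction makes the search explicit: choose the tokens whose removal changes the attention output least [4, 5]. Zhang et al. [1] show that this problem is NP-hard. They also prove that their method DropKV, which scores each token by the odds $p_j/(1-p_j)$ of its attention weight times its residual norm, is within a constant factor of optimal under a small-weight assumption and a cone condition. The cone condition prevents the evicted residuals from cancelling.

This leaves a basic question open. **If a good eviction exists, can an efficient algorithm find any comparably small summary?** We show that the answer is governed by the odds of the whole evicted set. If these odds are $\Omega$, matching the eviction to within $\varepsilon$ costs a memory factor of $(\Omega/\varepsilon)^{1-o(1)}$ in the worst case. Reweighted eviction attains this factor, and no other representation improves its exponent.

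**Contributions.**

- **A Competitive Algorithm:** OddsKV matches the best eviction of odds at most $\Omega$ to within $\varepsilon$, with overhead $2+3\Omega/\varepsilon$. The overhead is independent of the context length, the dimension and the number of queries (Theorem 1).
- **Matching Hardness for Every Compression Scheme:** Overhead $(\Omega/\varepsilon)^{1-\delta}$ is NP-hard under randomized reductions, even if the summary is an arbitrary bit string. This holds for one head with binary keys of dimension $O(\log n)$ and values $\pm1$ (Theorem 2).
- **No Nontrivial Guarantee Without an Odds Bound:** Given a nearly lossless eviction's existence, it is hard to beat the trivial error bound with any constant overhead. Under quasi-polynomial reductions this extends to overhead $2^{(\log n)^{1-\delta}}$ (Corollary 1).

## 2 Background and Related Work

### 2.1 Attention and KV Cache

A cache consists of keys $\mathbf k_1,\dots,\mathbf k_n\in\mathbb R^d$ and values $\mathbf v_1,\dots,\mathbf v_n$, scaled so that $\|\mathbf v_j\|\le1$. We absorb the factor $1/\sqrt d$ into the query $\mathbf q$. The attention weights, output and residuals are

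$$
p_j=\frac{e^{\langle \mathbf q,\mathbf k_j\rangle}}{\sum_i e^{\langle \mathbf q,\mathbf k_i\rangle}},\qquad \mathbf a(\mathbf q)=\sum_jp_j\mathbf v_j,\qquad \mathbf r_j=\mathbf a(\mathbf q)-\mathbf v_j .
$$

A *window* $\mathcal Q$ is a finite list of queries.

A *compression scheme* has two parts. The compressor sees the cache and the entire window, and writes a bit string $Z$. The decoder maps $Z$ and one query to an estimate $\mathrm{Dec}(Z,\mathbf q)$. The *mean error* of $Z$ is the average of $\|\mathrm{Dec}(Z,\mathbf q)-\mathbf a(\mathbf q)\|$ over $\mathcal Q$. This model includes eviction, merging, quantization, low-rank factorization and distillation. Always answering zero gives error at most 1.

### 2.2 KV-Cache Eviction and Its Complexity

Exact eviction is NP-hard by reductions from Partition [1, 9, 10]. Shi and Gu [10] also rule out multiplicative approximation and additive error below $n^{-2}$. These reductions use one query, so a single merged token solves their instances exactly.

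Space lower bounds for attention [11, 12, 14] use instances for which no small summary serves the required queries. Haverbeck et al. [13] study query time after preprocessing. Our lower bound concerns known queries for which a small summary exists. On the algorithmic side, convex relaxation of eviction appears in AnDPro [5], and per-token biases appear in Attention Matching [8]. Our algorithm combines them with the classical perceptron argument [27] and filtering of fractional solutions [28].

The outline of our reduction is due to Hirahara [15]: share a secret, mask the shares with random tables, and show that a short description cannot remember enough tables. Hirahara and Nanashima [16] obtained near-optimal factors for the associated learning problem. In those works, the short solution is a general program. Here it must be a subset of the input, evaluated by one softmax, with tightly controlled attention mass. Hardness results for sparse regression, such as [17], restrict the algorithm's output to a sparse vector.

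Our sharing scheme builds on the fact that low-order marginals need not determine the mean of a sum of non-integrable variables [18, 19, 20]. It is also related to secret sharing with simple reconstruction [21] and to the alternating scales in [22]. We need a quantitative version with exact reconstruction and nearly integrable shares, which we prove in Lemma 2.

## 3 Method

### 3.1 Attention-Output Perturbation

A vector $z\in[0,1]^n$ describes a compressed cache. Token $j$ is evicted if $z_j=0$, and otherwise receives the logit bias $\ln z_j$. For a given query, put

$$
P(z)=\sum_jz_jp_j,\qquad R(z)=\sum_jz_jp_j\mathbf r_j,\qquad \mathbf a_z=\frac{\sum_jz_jp_j\mathbf v_j}{P(z)},
$$

$$
\mathrm{err}(z)=\|\mathbf a_z-\mathbf a\|,\qquad \mathrm{odds}(z)=\frac{1-P(z)}{P(z)} .
$$

We set $\mathrm{err}(0)=\infty$. For $\tau\in(0,1)$, let $z^\tau$ be $z$ with all entries below $\tau$ set to zero.

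**Lemma 1 (Perturbation).** *Let $z\neq0$. Then $\mathrm{err}(z)=\|R(z)\|/P(z)$. If $\vartheta:=\frac{\tau}{1-\tau}\,\mathrm{odds}(z)<1$, then $z^\tau\ne0$ and $\|\mathbf a_{z^\tau}-\mathbf a_z\|\le2\vartheta$.*

The identity is the weighted form of [1, Lemma 1]. The inequality shows that one threshold works for all queries at once. The proof is in Appendix A.

### 3.2 Combinatorial Objective and a Convex Proxy

An **$(m,\eta,\Omega)$-eviction** is a retained set $S$ with $|S|\le m$ such that

$$
\mathrm{err}(\mathbf 1_S)\le\eta\quad\text{and}\quad \mathrm{odds}(\mathbf 1_S)\le\Omega\qquad\text{for every }\mathbf q\in\mathcal Q. \tag{Exact}
$$

For example, $\Omega=1$ means that $S$ retains at least half of each query's attention. Let $\gamma=1/(1+\Omega)$ and $\mathcal Z=\{z\in[0,1]^n:\sum_jz_j\le m\}$. By Lemma 1, the indicator $\mathbf 1_S$ satisfies the convex constraints

$$
z\in\mathcal Z,\qquad \|R(z)\|\le\eta P(z),\qquad P(z)\ge\gamma\qquad\text{for every }\mathbf q\in\mathcal Q. \tag{Proxy}
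$$

### 3.3 Multi-Query Updates

OddsKV updates $z$ whenever its thresholded cache is inaccurate on some query. Each update uses one pass of per-token scores.

**Algorithm 1 (OddsKV).** *Input:* a cache, a window, and $m,\eta,\Omega,\varepsilon$.

1. Set $\zeta=\gamma\varepsilon/10$, $\tau=1/(2+3\Omega/\varepsilon)$ and $z=0$.
2. While some $\mathbf q\in\mathcal Q$ has $\mathrm{err}(z^\tau)>\eta+\varepsilon$, do the following for that query.
   - If $P(z)<\gamma-\zeta$, set $\mathrm{score}_j=p_j$.
   - Otherwise set $\mathrm{score}_j=p_j\big(\eta-\langle \mathbf r_j,R(z)\rangle/\|R(z)\|\big)$.
   - Replace $z$ by the Euclidean projection of $z+\frac{\zeta}{9}\,\mathrm{score}$ onto $\mathcal Z$.
3. Return $z^\tau$.

## 4 Theoretical Guarantees

**Theorem 1 (Competitiveness).** *Let $\eta\in[0,2]$ and $\varepsilon\in(0,1]$, and suppose an $(m,\eta,\Omega)$-eviction exists. Then Algorithm 1 stops after at most $T=900\,m(1+\Omega)^2/\varepsilon^2$ updates. It retains at most*

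$$
(2+3\Omega/\varepsilon)\,m
$$

*tokens and has error at most $\eta+\varepsilon$ on every query in the window.*

DropKV meets the budget exactly and loses a multiplicative factor in the error that depends on the cone constant. Theorem 1 removes that factor and the cone condition, at the cost of extra tokens and biases.

Our main result shows that these extra tokens cannot be avoided by changing the representation. In its instances, a token occupies $d+1$ bits.

**Theorem 2 (Optimality Among All Compression Schemes).** *For every $\delta\in(0,1)$ there is $G_0$ such that the following holds for all fixed rationals $\varepsilon\in(0,1-\delta]$ and $\Omega\ge G_0\varepsilon$. A randomized expected-polynomial-time reduction maps a 3SAT formula to a cache, a window, a budget $m$ and a tolerance $\eta\le1/n$. The keys lie in $\{0,1\}^d$ with $d=O(\log n)$, the values are $\pm1$, and query entries have $O(\log n)$ bits. Moreover:*

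- *If the formula is satisfiable, an $(m,\eta,\Omega)$-eviction exists.*
- *If it is unsatisfiable, then for every decoder, with probability at least $0.9$, every string of at most*
$$
(\Omega/\varepsilon)^{1-\delta}\,m(d+1)
$$
*bits has mean error greater than $\eta+\varepsilon$.*

The decoder is fixed before the reduction draws its randomness, and it need not be computable. The theorem covers errors close to the trivial bound 1. It also covers evictions that discard only a small fraction of the attention, provided $\varepsilon$ is smaller still.

Say that a scheme has *overhead* $g$ if its summary uses at most $g$ times the bits of $m$ tokens. Rounding the biases in Theorem 1 to multiples of $\varepsilon$ changes the output by $O(\varepsilon)$. For fixed $\Omega$ and $\varepsilon$, a bias therefore takes $O(1)$ bits, and the two theorems match up to the factor $(\Omega/\varepsilon)^{\delta}$ and a constant.

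**Corollary 1 (Inapproximability).** *Fix $\delta\in(0,1)$. Consider randomized polynomial-time schemes that are given $m,\eta,\Omega$ and must succeed with probability $2/3$ whenever an $(m,\eta,\Omega)$-eviction exists. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

1. *For $\varepsilon,\Omega$ as in Theorem 2, no scheme achieves overhead $(\Omega/\varepsilon)^{1-\delta}$ and mean error $\eta+\varepsilon$.*
2. *If $\Omega$ is unrestricted, no scheme achieves constant overhead and mean error $1-\delta$, even when $\eta\le1/n$.*

*If NP has no randomized quasi-polynomial-time algorithm, part 2 holds for overhead $2^{(\log n)^{1-\delta}}$.*

**Proof Overview.** The proof, given in Appendix B, has three parts.

First, we share a sign $\sigma$ among $D$ parties, whose shares are attention weights on values $\pm1$. With high probability, softmax over all shares and two sink tokens returns exactly $\alpha\sigma$, for a chosen $\alpha$ slightly above $\varepsilon$. Yet any $t$ shares are independent of $\sigma$. This requires rare large weights. We keep the expected weight at $A^{\theta}$, for arbitrarily small $\theta$, while failing with probability only $A^{-2}$. This bound is what makes the exponent tight.

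Second, we assign the shares to the labels of a projection game with alphabet size $A$. A satisfying labeling collects a complete set of shares by keeping one label per vertex, at odds roughly $\alpha A$. In a nearly unsatisfiable game, even $A^{1-O(\theta)}$ labels per vertex rarely collect enough shares.

Third, we mask the shares with random bits stored in the keys. A moment bound and Finner's inequality show that an arbitrary summary does little better than remembering a fractional list of labels.

**Robustness Analysis.** Algorithm 1 can also process a stream, updating whenever the current query has error above $\eta+\varepsilon$. If a set of $m$ tokens satisfies (Exact) on all but $E$ queries of the stream, there are at most $T+2E/\zeta$ updates.

This gives a guarantee for unseen queries. Suppose queries are i.i.d. and some $S$ satisfies (Exact) almost surely. Stop when one cache survives $\lceil\xi^{-1}\ln(10(T+1))\rceil$ consecutive queries. With probability at least $0.9$, it has error at most $\eta+\varepsilon$ on all but a $\xi$ fraction of future queries. Both claims are proved in Appendix A.

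## 5 Discussion and Limitation

The ratio $\Omega/\varepsilon$ determines the worst-case memory cost of competing efficiently with optimal eviction. When it is bounded, one bias per token suffices for constant overhead. When it is large, no representation removes the cost. A substantially better guarantee must therefore use further structure in the cache, such as the cone condition of [1].

The hard instances are synthetic, and the constants in Theorem 2 are large. We do not claim that trained models produce such caches, and we report no experiments. The results concern one head and a window or distribution of queries. It remains open whether the hardness persists when the eviction must be accurate on an entire ball of queries, and whether the factor $(\Omega/\varepsilon)^\delta$ can be removed.

# Appendix

## A Analysis of OddsKV

**Proof of Lemma 1.** The definitions give $\mathbf a-\mathbf a_z=R(z)/P(z)$.

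If $z_j<\tau$, then $z_j\le\frac{\tau}{1-\tau}(1-z_j)$. The mass removed by thresholding is therefore at most

$$
\frac{\tau}{1-\tau}\sum_j(1-z_j)p_j=\vartheta P(z)<P(z).
$$

Thus $z^\tau\neq0$, and $\mathbf a_z$ is a convex combination of $\mathbf a_{z^\tau}$ and a point of the unit ball, with weight at most $\vartheta$ on the latter. The ball has diameter 2. ∎

**Proof of Theorem 1.** Since $z\in\mathcal Z$, the vector $z^\tau$ has at most $m/\tau$ nonzero entries. It remains to count updates.

Suppose a query satisfies

$$
P(z)\ge\gamma-\zeta\quad\text{and}\quad\|R(z)\|\le\eta P(z)+\zeta. \tag{1}
$$

Then $P(z)\ge0.9\gamma$, so $\mathrm{err}(z)\le\eta+\varepsilon/9$ and $\mathrm{odds}(z)\le(10\Omega+\varepsilon)/9$. Since $\tau/(1-\tau)=\varepsilon/(3\Omega+\varepsilon)$, Lemma 1 applies with $\vartheta\le10\varepsilon/27$. It gives $\mathrm{err}(z^\tau)\le\eta+23\varepsilon/27$. Hence (1) fails at every update.

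Let $z^*$ be the indicator of the promised eviction. If the first inequality of (1) fails, then

$$
\langle\mathrm{score},z^*-z\rangle=P(z^*)-P(z)>\zeta .
$$

Otherwise the second fails, so $R(z)\neq0$ and

$$
\langle\mathrm{score},z^*-z\rangle\ge\big(\eta P(z^*)-\|R(z^*)\|\big)+\big(\|R(z)\|-\eta P(z)\big)>\zeta .
$$

Also $\sum_jp_j\|\mathbf r_j\|^2=\sum_jp_j\|\mathbf v_j\|^2-\|\mathbf a\|^2\le1$, which gives $\|\mathrm{score}\|_2\le\|\mathrm{score}\|_1\le3$.

Projection onto $\mathcal Z$ does not increase the distance to $z^*$. Each update therefore decreases $\|z-z^*\|_2^2$ by at least $2\zeta^2/9-\zeta^2/9=\zeta^2/9$. The initial value is at most $m$, so there are at most $9m/\zeta^2=T$ updates. ∎

**Streams and unseen queries.** On a query where $z^*$ violates (Exact), the inner products above still exceed $\zeta-1$. Such an update weakens the decrease by at most $2\zeta/9$, which gives the bound $T+2E/\zeta$.

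In the i.i.d. setting, at most $T+1$ caches are tested. A cache that fails with probability more than $\xi$ survives its test with probability at most $1/(10(T+1))$. A union bound proves the claim.

## B NP-hardness of Competing with Optimal Eviction

### B.1 The Reduction and Its Consequences

A *projection game* over $[A]$ is a bipartite graph with a distribution on its edges and a map $\pi:[A]\to[A]$ for each edge $(u,w)$. A labeling $\chi$ satisfies the edge if $\pi(\chi(u))=\chi(w)$. The *value* is the largest probability of satisfying a random edge. Smaller alphabets can be padded to $[A]$ by duplicating a left label and adding unused right labels.

We use three published results. The games in the first two have the uniform edge distribution.

**(F1)** [23] For every $\theta>0$, every sufficiently large power of two $A$, and every $\xi>0$, it is NP-hard to distinguish projection games over $[A]$ of value at least $1-\xi$ from those of value at most $A^{-1+\theta}$.

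**(F2)** [24, 25] There is $c\in(0,1)$ such that, for every $k$, a 3SAT formula of size $N_0$ reduces in time $N_0^{O(k)}$ to a projection game with $A=7^k$. Its value is 1 if the formula is satisfiable and at most $A^{-c}$ otherwise.

**(F3)** [26] Let each event $B_j$ be determined by a subset $T_j$ of a finite family of independent variables. If $\gamma_j\ge0$ and $\sum_{j:\,i\in T_j}\gamma_j\le1$ for every variable $i$, then $\Pr[\bigcap_jB_j]\le\prod_j\Pr[B_j]^{\gamma_j}$.

**Proposition 1 (Reduction).** *For every rational $\theta\in(0,1/20]$ there is $A_0$ such that the following holds for every fixed rational $\alpha\in(0,1-\theta]$. A randomized algorithm maps a projection game over $[A]$, with $A\ge A_0$ and uniform edge distribution, to a cache, a window and a budget $m$. Its expected time is polynomial in $A$ and the size of the game. The keys are binary, $d=O(A^2\log n)$, the values are $\pm1$, and query entries have $O(\log n)$ bits. With $\eta=\alpha/n$:*

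*(a) If the game has value at least $1-A^{-3}$, an $(m,\eta,\alpha A^{1+3\theta})$-eviction exists.*

*(b) Suppose it has value at most $s$, where $A^{-1}\le s\le A^{-5\theta}$. Then for every decoder, with probability at least $0.9$, every string of at most $M=s^{-1}A^{-5\theta}m(d+1)$ bits has mean error greater than $\eta+(1-\theta)\alpha$.*

**Proof of Theorem 2.** Choose a positive rational $\theta\le\delta/20$, and put $\alpha=\varepsilon/(1-\theta)\le1-\theta$. Let $G=\Omega/\varepsilon$, and let $A$ be the largest power of two with $A^{1+4\theta}\le G$. Taking $G_0$ large makes $A$ as large as needed.

Apply Proposition 1 to the games of (F1), with $\xi=A^{-3}$. The odds in (a) are $\alpha A^{1+3\theta}\le\varepsilon A^{1+4\theta}\le\Omega$. The overhead in (b) is

$$
A^{1-6\theta}\ge\tfrac12G^{1-10\theta}\ge G^{1-\delta}.\qquad∎
$$

**Proof of Corollary 1.** Run the scheme on the output of the reduction, and check the length and mean error of its summary. A satisfiable formula passes with probability at least $2/3$. An unsatisfiable one passes with probability at most $0.1$, as we see by fixing the decoder's coins. Truncating the reduction's running time changes these probabilities by an arbitrarily small constant. This proves part 1. Part 2 follows with a rational $\varepsilon\in[1-\delta,1)$, a smaller exponent parameter in Theorem 2, and large $\Omega$.

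For the last claim, use (F2) with $k=\lceil(\log N_0)^{1/\delta}\rceil$. Choose $\theta\le\min(c,\delta)/20$ and $\alpha=1-\theta$. Proposition 1 excludes overhead $A^{c/2}=2^{\Theta(k)}$. Since $\log n=O(k\log N_0)=O(k^{1+\delta})$, we have $(\log n)^{1-\delta}=o(k)$, and the reduction takes quasi-polynomial time. ∎

The rest of the appendix proves Proposition 1. Throughout, $A$ is sufficiently large in terms of $\theta$ alone. Set

$$
t=2\lceil6/\theta\rceil,\qquad \rho=\frac{1+\alpha}{1-\alpha}\in(1,2/\theta].
$$

### B.2 Secret Sharing with Softmax Reconstruction

Consider a collection of items, each with a value $\pm1$ and a nonnegative weight. Write $\mathrm{wt}$ for its total weight. For $\sigma\in\{\pm1\}$, define

$$
\mathrm{bal}_\sigma=(\text{weight with value }\sigma)-\rho\cdot(\text{weight with value }-\sigma).
$$

Suppose $\mathrm{bal}_\sigma=1$. Multiply all weights by $\rho-1$, and add two *sinks* of weight 1 and values $+1$ and $-1$. The weight on $\sigma$ is now exactly $\rho$ times the weight on $-\sigma$. The weighted mean of the values is therefore

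$$
\frac{\rho-1}{\rho+1}\,\sigma=\alpha\sigma. \tag{2}
$$

We will fix a set $\mathcal N$ of *atoms*, with values $v_\nu$ and weights $x_\nu$. A matrix $y\in\{0,1\}^{D\times\mathcal N}$ represents the collection containing one copy of atom $\nu$ for each 1 in column $\nu$. Row $y_i$ is the share of party $i$.

**Lemma 2 (Balanced Sharing).** *There is $D>t$, depending only on $\theta$, with the following property. In time polynomial in $A$, one can construct at most $A^\theta$ atoms, of weight at most $A^3$, and efficiently samplable distributions $\mu_+,\mu_-$ on $\{0,1\}^{D\times\mathcal N}$ such that:*

1. *Any $t$ rows have the same joint law under $\mu_+$ and $\mu_-$.*
2. *$\Pr_{y\sim\mu_\sigma}[\mathrm{bal}_\sigma(y)\ne1]\le A^{-2}$.*
3. *$\mathbb E_{y\sim\mu_\sigma}\mathrm{wt}(y)\le A^\theta$.*

**Proof.** Put $C=6\cdot2^{t+1}t/\theta$. Choose a multiple $D$ of $t$ so large that $\varphi:=2^{t+1}t/D\le C^{-4/\theta}$. Put $B=6D/\theta$ and $L=\lceil2\ln A/\ln(1/\varphi)\rceil$. Then

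$$
\varphi B=C,\qquad \varphi^L\le A^{-2},\qquad C^L\le CA^{\theta/2},\qquad B^L\le A^3. \tag{3}
$$

*An interpolation identity.* Let $k_0=1$ and $k_j=jD/t$ for $1\le j\le t$. Lagrange interpolation gives coefficients $\phi_j$ such that $f(0)=\sum_{j=0}^t\phi_jf(k_j)$ for every polynomial $f$ of degree at most $t$. For $j\ge1$ we have $|\phi_j|=\binom tj/(k_j-1)$. Hence

$$
\sum_{j\ge1}|\phi_j|\le\varphi,\qquad \phi_0=1-\sum_{j\ge1}\phi_j\in[1/2,3/2].
$$

Let $U_k$ be the law of the indicator of a uniform $k$-subset of $[D]$. On $t$ fixed coordinates, a given pattern with $l$ ones has probability $(k)_l(D-k)_{t-l}/(D)_t$, in falling-factorial notation. This is a polynomial in $k$ of degree at most $t$. Write $\equiv$ for equality of signed measures on every set of $t$ rows. Then

$$
U_0\equiv\sum_{j=0}^t\phi_jU_{k_j}. \tag{4}
$$

*A recursion.* Consider the tree whose internal nodes are the words $\nu$ over $\{1,\dots,t\}$ of length less than $L$. The children of $\nu$ are $\nu0,\nu1,\dots,\nu t$. For any node $\nu$, let $c_\nu$ be the product of $\phi_j$ over its letters.

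There is one atom for each internal node, and one extra atom $\bot$ of value $-1$ and weight 1. We define the remaining atoms and random matrices $Y_\nu$ from the root down.

- The root matrix $Y_\emptyset$ has a single 1, in row 1 and column $\bot$. Thus $\mathrm{bal}_-(Y_\emptyset)=1$.
- The matrix $Y_{\nu j}$ is obtained from $Y_\nu$ by filling its zero column $\nu$ with an independent draw from $U_{k_j}$.
- For an internal node $\nu$, let $\sigma_\nu=\mathrm{sign}(c_\nu)$ and $f_\nu=1-\mathrm{bal}_{\sigma_\nu}(Y_\nu)$. If $f_\nu\ge0$, give atom $\nu$ value $\sigma_\nu$ and weight $f_\nu$. Otherwise give it value $-\sigma_\nu$ and weight $|f_\nu|/\rho$.

The number $f_\nu$ is deterministic, because it depends only on column sums. Since $k_0=1$ and $\phi_0>0$, every leaf $\nu0$ satisfies

$$
\mathrm{sign}(c_{\nu0})=\sigma_\nu,\qquad \mathrm{bal}_{\sigma_\nu}(Y_{\nu0})=1. \tag{5}
$$

Applying (4) at each internal node gives $\mathrm{Law}(Y_\emptyset)\equiv\sum_{\text{leaves }\omega}c_\omega\mathrm{Law}(Y_\omega)$. Equivalently,

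$$
\sum_{c_\omega>0}c_\omega\mathrm{Law}(Y_\omega)\ \equiv\ \mathrm{Law}(Y_\emptyset)+\sum_{c_\omega<0}|c_\omega|\,\mathrm{Law}(Y_\omega).
$$

Both sides have the same total mass, which is at least 1. Normalize the left side to obtain $\mu_+$ and the right side to obtain $\mu_-$. This gives property 1.

*The estimates.* By (5), balance can fail only at leaves in $\{1,\dots,t\}^L$. Their total mass is at most $\varphi^L$, which gives property 2.

We have $x_\nu\le1+\rho\,\mathrm{wt}(Y_\nu)$ and $\mathrm{wt}(Y_\nu)\ge1$. Hence $\mathrm{wt}(Y_{\nu j})\le3\rho D\,\mathrm{wt}(Y_\nu)\le B\,\mathrm{wt}(Y_\nu)$. The leaves of depth $l$ have total absolute coefficient at most $2\varphi^{l-1}$. By (3),

$$
\mathbb E\,\mathrm{wt}(y)\le1+\sum_{l=1}^L2\varphi^{l-1}B^l\le1+2LBC^{L-1}\le A^\theta .
$$

Finally, $|\mathcal N|\le1+t^L\le A^\theta$ and $x_\nu\le B^L\le A^3$. ∎

### B.3 Construction of the Cache and the Window

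**Stars.** Replace each left vertex of the game by as many copies as its degree, splitting each edge's probability equally among the copies. The value is unchanged, since all copies have the same best response to a right labeling. The left marginal is now uniform on a set $U$. Put $N=|U|$.

A random *star* $e$ is obtained by drawing a right vertex $w$ from its marginal and then $D$ independent edges $(u_1,w),\dots,(u_D,w)$ conditioned on $w$. Write $\pi_1,\dots,\pi_D$ for their maps. The set $\mathcal E$ of stars has polynomial size. Put

$$
\lambda=2^{D+2}A^3|\mathcal E|,\qquad \lambda_e=\lceil\Pr[e]\,A^2N\lambda\rceil,\qquad m=20D|\mathcal N|N\lambda .
$$

**Tokens.** Tokens are grouped into *slots*, each with a value, a weight and a set of *records*. A query will activate at most one token in each slot. In the table, $i\in[D]$, $a\in[A]$, $\nu\in\mathcal N$ and $\sigma'\in\{\pm1\}$.

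| Slot | Value | Weight | Records |
|---|---|---|---|
| share $(i,a,\nu)$ | $v_\nu$ | $x_\nu$ | $(u,\ell)$ with $u\in U$, $\ell\in\mathbb Z_\lambda$ |
| mirror $(i,a,\nu,\sigma')$ | $-v_\nu$ | $x_\nu\rho^{-\sigma'v_\nu}$ | $(e,\ell)$ with $e\in\mathcal E$, $\ell\in[\lambda_e]$ |
| answer $\sigma'$ | $\sigma'$ | $1$ | $(e,\ell)$ with $e\in\mathcal E$, $\ell\in[\lambda_e]$ |

A share slot and its mirror with $\sigma'=\sigma$ together have $\mathrm{bal}_\sigma=0$. Call the mirror and answer slots *private*.

Each record of each slot has two tokens, indexed by $c\in\{0,1\}$, which carry the slot's value. There are also two sink tokens, with zero keys and values $\pm1$. This determines $n$, and $n\ge A$.

**Keys.** Allocate $1+2\lceil\log_2n\rceil$ coordinates to each slot, and let $d_0$ be their total number. In its own slot's block, a token has a flag bit 1, followed by its index in binary and the complement of that index. It is zero in the other blocks.

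Each record of each slot also receives an independent uniform *pad* $F\in\{0,1\}^{d_0}$. Its token $c$ has $d_0$ further key coordinates, equal to $F\oplus(1-c)\mathbf 1$. Thus $d=2d_0=O(A^2\log n)$.

**Queries.** A random query is drawn as follows.

1. Draw a uniform sign $\sigma$, a uniform pad position $h\in[d_0]$, a star $e$, and independent matrices $y^1,\dots,y^A\sim\mu_\sigma$.
2. Give share slot $(i,a,\nu)$ the bit $y^{\pi_i(a)}_{i\nu}$. Give its mirror with $\sigma'=\sigma$ the same bit. Give answer slot $\sigma$ the bit 1, and all remaining slots the bit 0.
3. Draw independent uniform indices $\ell_{i,a}\in\mathbb Z_\lambda$ and $\ell_0\in[\lambda_e]$. Share slot $(i,a,\nu)$ uses record $(u_i,\ell_{i,a})$. Every private slot uses record $(e,\ell_0)$.
4. In each slot, *address* the token $c=\text{bit}\oplus F_h$ of the chosen record.

Each slot's flag coordinate in $\mathbf q$ is $\ln((\rho-1)\cdot\text{slot weight})$, or $-\Gamma$ if that weight is zero. Its index coordinates are 0 where the addressed token has a 1, and $-\Gamma$ elsewhere. The last $d_0$ coordinates are zero, except for $-\Gamma$ in position $h$. In particular, $\mathbf q$ is a fixed function of $h$ and the addresses. It depends on the pads only through the bits $c$.

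Call a token *active* if it is addressed and its slot's bit is 1. An unaddressed token has a 1 in an index coordinate where $\mathbf q$ equals $-\Gamma$. An addressed token has $1-\text{bit}$ in pad position $h$. Therefore, among non-sink tokens, exactly the active ones avoid both penalties.

Define the *ideal weight* of a token to be 1 for a sink, $\rho-1$ times the slot weight for an active token, and zero otherwise. With $\Gamma=O(\log n)$ and flags rounded to $O(\log n)$ bits, each $e^{\langle\mathbf q,\mathbf k_j\rangle}$ is within $\alpha/(2n^2)$ of its ideal weight. Any set containing both sinks has total weight at least 2. Its actual and ideal outputs therefore differ by at most

$$
\frac{2n\cdot\alpha/(2n^2)}{2}=\eta/2. \tag{6}
$$

**The window.** A draw is *valid* if $\mathrm{bal}_\sigma(y^b)=1$ for all $b$, and the share slots with bit 1 have total weight at most $A^{1+2\theta}$. By Lemma 2, that total has mean at most $A^{1+\theta}$. Thus a draw is invalid with probability at most $A^{-1}+A^{-\theta}$, whatever the pads are.

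Put $\beta=\theta/8$. The window consists of $\lceil4Am(d+1)/\beta^2\rceil$ independent valid draws, obtained by rejection sampling.

In the full cache, active shares and mirrors cancel in $\mathrm{bal}_\sigma$, and the answer slot contributes 1. By (2) and (6),

$$
|\mathbf a(\mathbf q)-\alpha\sigma|\le\eta/2. \tag{7}
$$

### B.4 Completeness

**Proof of Proposition 1(a).** Let $\chi$ satisfy a random edge with probability at least $1-A^{-3}$. Call a star *bad* if it contains an unsatisfied edge. Bad stars have total probability at most $DA^{-3}$. Retain:

- both sinks;
- for all $i,u,\nu,\ell$, both tokens of record $(u,\ell)$ in share slot $(i,\chi(u),\nu)$;
- for each bad star $e$, all tokens of records $(e,\ell)$ in the answer slots and in the mirror slots $(i,\chi(u_i),\nu,\pm1)$.

We have $\sum_{e\text{ bad}}\lambda_e\le DA^{-1}N\lambda+|\mathcal E|\le2N\lambda$. The number of retained tokens is therefore at most

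$$
2+2D|\mathcal N|N\lambda+8(D|\mathcal N|+1)N\lambda\le m .
$$

Consider a valid query. If its star is not bad, then $\pi_i(\chi(u_i))=\chi(w)$ for all $i$. The retained active slots form exactly the collection $y^{\chi(w)}$, which has $\mathrm{bal}_\sigma=1$. If its star is bad, each retained active share is cancelled by its retained mirror, and the answer slot gives $\mathrm{bal}_\sigma=1$. In both cases, (2), (6) and (7) bound the error by $\eta$.

The retained weight is at least 2, and the evicted weight is at most

$$
(\rho-1)\big((1+\rho)A^{1+2\theta}+1\big)+\alpha .
$$

Since $\rho-1\le2\alpha/\theta$ and $\rho\le2/\theta$, the odds are at most $\alpha A^{1+3\theta}$. ∎

### B.5 Soundness

Assume that the game has value at most $s$. Put

$$
\kappa=A^{-\theta}\lambda,\qquad g=s^{-1}A^{-2\theta}\in[1,A].
$$

Fix a pad position $h$ and a function $\psi$ from queries to $[-1,1]$, chosen independently of the pads. Define

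$$
\mathrm{adv}_h=\mathbb E[\sigma\psi(\mathbf q)\mid h].
$$

Here the pads are fixed, and the expectation is over a draw that is not conditioned on validity. Thus $\mathrm{adv}_h$ is a function of the $h$-th bits of the pads. We need a tail bound strong enough for a union bound over all summaries.

**Lemma 3 (Fixed Predictors).** $\Pr_{\text{pads}}[\mathrm{adv}_h>\beta]\le e^{-\kappa gN/2}$.

**Proof.** For each $i,u,a$, define a *table* $F_{i,u,a}:\mathbb Z_\lambda\to\{0,1\}^{\mathcal N}$. Its entry at $\ell$ lists the $h$-th pad bits of record $(u,\ell)$ in the share slots $(i,a,\nu)$. All table entries are independent and uniform.

*Step 1: Removing the private pads.* Fix the tables, and write

$$
\mathrm{adv}_h=\sum_{e,\ell}\frac{\Pr[e]}{\lambda_e}\,\mathbb E[\sigma\psi(\mathbf q)\mid h,e,\ell_0=\ell].
$$

The conditional expectations lie in $[-1,1]$ and depend on disjoint sets of private pads. Their coefficients sum to 1 and are at most $1/(A^2N\lambda)$. Let $\mathrm{adv}'$ be the mean of $\mathrm{adv}_h$ over the private pads. Hoeffding's inequality gives

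$$
\Pr[\mathrm{adv}_h>\mathrm{adv}'+\beta/2]\le e^{-\beta^2A^2N\lambda/8}\le e^{-\kappa gN}. \tag{8}
$$

In $\mathrm{adv}'$, the bits $c$ of the private slots are uniform and independent of everything else. Average $\psi$ over these bits and over $\ell_0$. For each star $e$, this gives a fixed $[-1,1]$-valued function $\psi_e$ of the *message*

$$
\Big(\ell_{i,a},\ y_i^{\pi_i(a)}\oplus F_{i,u_i,a}(\ell_{i,a})\Big)_{i\in[D],\,a\in[A]} .
$$

Switch the laws of $y^1,\dots,y^A$ from $\mu_-$ to $\mu_+$ one at a time. Let $\Delta_{e,b}$ be the change in $\mathbb E\psi_e$ at the $b$-th switch. Then

$$
\mathrm{adv}'=\tfrac12\,\mathbb E_e\sum_{b}\Delta_{e,b},\qquad \Big|\sum_b\Delta_{e,b}\Big|\le2. \tag{9}
$$

*Step 2: A large change requires a rare event.* Fix $e$, $b$ and a set $H\subseteq[D]$ with $|H|\le t/2$. Call $(i,a)$ *inner* if $i\notin H$ and $\pi_i(a)=b$, and *outer* otherwise. We construct an event $\mathcal B_{e,b,H}$, determined by the inner tables $F_{i,u_i,a}$, such that

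$$
\Pr[\mathcal B_{e,b,H}]\le e^{-\kappa},\qquad |\Delta_{e,b}|>A^{-2}\ \Longrightarrow\ \mathcal B_{e,b,H}. \tag{10}
$$

Write $y=y^b$, and condition on its rows $y_H$. These have the same law under $\mu_+$ and $\mu_-$. Let

$$
\bar\mu=\mu_+(\cdot\mid y_H)-\mu_-(\cdot\mid y_H).
$$

Then $\|\bar\mu\|_1\le2$. By Lemma 2, its marginal on any $t/2$ rows vanishes.

Given $y_H$, the outer part $o$ of the message is independent of the other rows of $y$ and of the inner indices. Its law is the same before and after the switch. Hence $\Delta_{e,b}=\mathbb E_{y_H,o}\Phi_{y_H,o}$, where

$$
\Phi_{y_H,o}=\sum_y\bar\mu(y)\ \mathbb E_{(\ell_{i,a})}\,\psi_e\Big(o,\big(\ell_{i,a},\,y_i\oplus F_{i,u_i,a}(\ell_{i,a})\big)_{\text{inner}}\Big).
$$

The outer indices are uniform, and the outer message has at most $DA|\mathcal N|\le\kappa$ further bits. Its conditional law therefore has density at most $2^\kappa$ relative to the uniform law, whatever the outer tables are. By Jensen's inequality,

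$$
|\Delta_{e,b}|\le X:=2\Big(\mathbb E_{y_H}\mathbb E_{o\text{ uniform}}|\Phi_{y_H,o}|^\kappa\Big)^{1/\kappa}.
$$

The variable $X$ depends only on the inner tables. Define $\mathcal B_{e,b,H}=\{X>A^{-2}\}$. We claim that, with the norm taken over the tables,

$$
\|\Phi_{y_H,o}\|_\kappa\le2\cdot5^D(\kappa/\lambda)^{t/4}\qquad\text{for all }y_H,o. \tag{11}
$$

Since $(\kappa/\lambda)^{t/4}\le A^{-3}$, this gives $\|X\|_\kappa\le4\cdot5^DA^{-3}$. Markov's inequality for $X^\kappa$ then proves (10).

To prove (11), write each inner index as $\ell_{i,a}=\ell_i+\ell'_{i,a}$, with all summands independent and uniform in $\mathbb Z_\lambda$. By Minkowski's inequality, it suffices to treat fixed offsets $\ell'_{i,a}$. The variables

$$
\xi_{i,\ell}=\big(F_{i,u_i,a}(\ell+\ell'_{i,a})\big)_{a\in\pi_i^{-1}(b)},\qquad i\notin H,\ \ell\in\mathbb Z_\lambda,
$$

are independent and uniform. The quantity to be bounded is an average, over $\boldsymbol\ell=(\ell_i)_{i\notin H}$, of functions $f_{\boldsymbol\ell}((\xi_{i,\ell_i})_{i\notin H})$ bounded by 2.

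For $J\subseteq[D]\setminus H$, averaging over the arguments outside $J$ makes their masked shares uniform. The summand in the definition of $\Phi$ then depends on $y$ only through $y_J$. The vanishing marginals of $\bar\mu$ give $\mathbb E[f_{\boldsymbol\ell}\mid\xi_J]=0$ whenever $|J|\le t/2$, where $\xi_J=(\xi_{i,\ell_i})_{i\in J}$.

Use the Hoeffding decomposition

$$
f_{\boldsymbol\ell}=\sum_Jf_{\boldsymbol\ell,J},\qquad f_{\boldsymbol\ell,J}=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E[f_{\boldsymbol\ell}\mid\xi_{J'}].
$$

Only terms with $|J|>t/2$ remain. Each is bounded by $2^{|J|+1}$, depends only on $\xi_J$, and has mean zero in each of these arguments.

For independent mean-zero variables $W_1,\dots,W_\lambda$, symmetrization and Khintchine's inequality give

$$
\Big\|\sum_\ell W_\ell\Big\|_\kappa\le2\sqrt\kappa\,\Big\|\Big(\sum_\ell W_\ell^2\Big)^{1/2}\Big\|_\kappa\le2\sqrt{\kappa\lambda}\,\max_\ell\|W_\ell\|_\kappa .
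$$

The same bound holds if the variables are independent and mean zero conditionally on other variables. To see this, apply the first inequality conditionally and integrate.

Fix the indices outside $J$, and group the sum of $f_{\boldsymbol\ell,J}$ by one index $\ell_i$ with $i\in J$. Given the variables of the other parties, these $\lambda$ groups are independent and mean zero. Given $\xi_{i,\ell_i}$, each group is a sum of the same form with one fewer party. Induction therefore yields

$$
\Big\|\lambda^{-|J|}\sum_{(\ell_i)_{i\in J}}f_{\boldsymbol\ell,J}\Big\|_\kappa\le2^{|J|+1}\big(2\sqrt{\kappa/\lambda}\big)^{|J|}\le2\cdot4^{|J|}(\kappa/\lambda)^{t/4}.
$$

Averaging over the remaining indices and summing over $J$ proves (11).

*Step 3: The rare events have a small fractional cover.* There are at most $2^DA|\mathcal E|\le\kappa/4$ events $\mathcal B_{e,b,H}$. An event with no inner tables is empty by (10), and we discard it.

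A *fractional cover* of a family of these events assigns nonnegative numbers to the tables so that each event's inner tables receive total at least 1. Suppose a fixed family has no cover of total at most $gN$. Linear programming duality gives exponents admissible in (F3) whose sum exceeds $gN$. By (10), all events of that family occur with probability at most $e^{-\kappa gN}$.

Take a union bound over all families. Except with probability

$$
2^{\kappa/4}e^{-\kappa gN}\le e^{-3\kappa gN/4}, \tag{12}
$$

the events that occur have a fractional cover $\omega$ of total at most $gN$. Fix such tables and such a cover. Put

$$
\omega(u,a)=\sum_i\omega(F_{i,u,a}),\qquad \omega(u)=\sum_a\omega(u,a).
$$

Say that an edge $(u,w)$ with map $\pi$ *supports* $b$ if $\sum_{a\in\pi^{-1}(b)}\omega(u,a)\ge1/D$. Then

$$
|\Delta_{e,b}|>A^{-2}\ \Longrightarrow\ \text{more than }t/2\text{ of the }D\text{ edges of }e\text{ support }b. \tag{13}
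$$

Otherwise, let $H$ be the set of supporting positions. The event $\mathcal B_{e,b,H}$ occurs by (10), but its inner tables receive total less than 1. This contradicts the choice of $\omega$.

*Step 4: Few stars have such agreement.* Call $u$ *light* if $\omega(u)\le gA^{\theta/2}$. The mean of $\omega(u)$ is at most $g$. A random star therefore contains a left vertex that is not light with probability at most $DA^{-\theta/2}$.

Let $f_w(b)$ be the probability that a random edge at $w$ has a light left endpoint and supports $b$. Label each $w$ by a maximizer of $f_w$. Label each $u$ randomly in proportion to $\omega(u,\cdot)$, and arbitrarily if $\omega(u)=0$. Since the game has value at most $s$,

$$
\frac{\mathbb E_w\max_bf_w(b)}{DgA^{\theta/2}}\le s,\qquad\text{so}\qquad \mathbb E_w\max_bf_w(b)\le DA^{-3\theta/2}.
$$

Thus $\max_bf_w(b)\le A^{-\theta}$ except with probability $DA^{-\theta/2}$ over $w$. For such a center $w$, the edges of the star are independent. The probability that some $b$ is supported by more than $t/2$ edges with light endpoints is at most

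$$
A\cdot2^DA^{-\theta t/2}\le2^DA^{-5}.
$$

Combining these bounds with (9) and (13) gives

$$
\mathrm{adv}'\le2DA^{-\theta/2}+2^DA^{-5}+A^{-1}\le\beta/2 .
$$

The failure probabilities (8) and (12) sum to at most $e^{-\kappa gN/2}$. ∎

**Proof of Proposition 1(b).** Fix a decoder. For each string $Z$ of at most $M$ bits, let $\psi_Z(\mathbf q)$ be $\mathrm{Dec}(Z,\mathbf q)/\alpha$ clipped to $[-1,1]$. There are fewer than $2^{M+1}$ such functions, and each is fixed before the pads are drawn.

Different pad positions are independent. By Lemma 3, the probability that some $\psi_Z$ has $\mathrm{adv}_h>\beta$ at more than $\beta d_0$ positions is at most

$$
2^{M+1+d_0}\exp(-\beta d_0\kappa gN/2). \tag{14}
$$

We have $d_0\kappa gN=s^{-1}A^{-3\theta}N\lambda d_0$, whereas

$$
d_0\le M\le60D\,s^{-1}A^{-4\theta}N\lambda d_0 .
$$

So (14) is at most $2^{3M}\exp(-\beta A^\theta M/(120D))\le0.05$.

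Outside this event, every $Z$ has $\mathbb E[\sigma\psi_Z(\mathbf q)]\le2\beta$. Conditioning on validity raises this to at most $3\beta$. The window contains at least $4M/\beta^2$ independent valid draws. By Hoeffding's inequality, all the window averages of $\sigma\psi_Z$ are at most $4\beta$, except with probability $2^{M+1}e^{-2M}\le0.05$.

Finally,

$$
|\mathrm{Dec}(Z,\mathbf q)-\alpha\sigma|\ge\alpha\big(1-\sigma\psi_Z(\mathbf q)\big).
$$

By (7), every string of at most $M$ bits has mean error at least

$$
\alpha(1-4\beta)-\eta/2=\alpha(1-\theta/2)-\eta/2>(1-\theta)\alpha+\eta,
$$

where the last inequality uses $\eta=\alpha/n$ and $n\ge A>3/\theta$. ∎
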